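\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kr}{\kappa_{\mathsf{ret}}}
\newcommand{\kf}{\kappa_{\mathsf{fmr}}}
\newcommand{\kl}{\kappa_{\mathsf{loc}}}
\newcommand{\Pret}{\mathsf{P}_{\mathsf{ret}}}
\newcommand{\Pfmr}{\mathsf{P}_{\mathsf{fmr}}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\FM}{\mathsf{FM}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{PeelCode: Sharp Asymptotic Privacy Thresholds for\\ High-Dimensional Cosine Retrieval and Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

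\begin{document}
\maketitle

\begin{abstract}
Biometric identification and retrieval-augmented generation compare a probe with a gallery of $n$ unit embeddings and return the identifiers of similar records. We determine, to leading order, the record-level differential privacy (DP) budget that one public index needs in order to serve any number of probes. Fix cosine thresholds $0<\beta<\alpha<1$. A record scoring at least $\alpha$ should be returned, and a returned record scoring at most $\beta$ is a false match. Accuracy is required with probability tending to one for each fixed gallery, probe and target record, as $n/k\to\infty$, where $k$ is the false-match allowance. For retrieval, where false matches must number fewer than $k$ or form a minority of the list, the threshold is
\[
\eps=\Big(\frac{1-\beta}{\alpha-\beta}\Big)^2\log\frac nk .
\]
Requiring fewer than $k$ false matches regardless of list size gives a strictly larger constant, which we also determine. When records are randomized separately and non-interactively, both tasks have the still larger constant $((1-\alpha\beta)/(\alpha-\beta))^2$. A trusted curator therefore saves a factor that can approach $4$. The upper bounds hold under pure DP in every dimension. The lower bounds hold under $(\eps,\delta)$-DP for every fixed $\delta<1$, in dimension $\omega(\log n)$.
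\end{abstract}

\section{Introduction}

Face identification and retrieval-augmented generation (RAG) score a probe against a stored gallery and act on the identifiers of the high-scoring records. Razeghi and Rahimi \cite{RR} protect this step with \textsc{ScoreShield}, which adds Gaussian noise to the score vector of one probe and clips the result. In their experiments, most of the non-private accuracy returns only at nominal budgets $\eps$ between $70$ and $100$. They leave open both the cost of repeated queries and the choice of an optimal mechanism.

A large budget cannot be avoided. If a record is listed with probability near one when it matches, and with probability $k/n$ when it does not, then $\eps$ is at least about $\log(n/k)$. Conversely, random hyperplane signs passed through randomized response serve any number of probes at a constant multiple of this budget. What remains to be found is the constant. It matters because a budget $\kappa\log(n/k)$ permits likelihood ratios as large as $(n/k)^\kappa$. We determine the optimal $\kappa$ for worst-case galleries.

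\paragraph{Main Contributions.}
The thresholds $0<\beta<\alpha<1$ are fixed and $n/k\to\infty$. Accuracy concerns each fixed probe, and the lower bounds assume $d/\log n\to\infty$, where $d$ is the embedding dimension.
\begin{enumerate}
\item \textbf{The Cost of Retrieval.} In the central model the optimal constant is $((1-\beta)/(\alpha-\beta))^2$ (Theorem~\ref{thm:ret}). The case $k=1$ covers $1{:}n$ identification and approximate near neighbor search. Below the threshold, the worst-case success probability is at most $\delta+o(1)$.
\item \textbf{The Cost of a False-Match-Rate Guarantee.} Keeping the false-match rate below $k/n$, even for probes with many true matches, costs strictly more. We find the optimal constant (Theorem~\ref{thm:fmr}). Its formula changes at $\beta=\alpha^2$ and at $\beta=\alpha(2\alpha^2-1)$.
\item \textbf{One Optimal Mechanism.} \textsc{PeelCode} attains both constants under pure DP. It spends $O(1)$ budget on learning a codebook and then applies randomized response. An approximate-DP variant runs in polynomial time (Proposition~\ref{prop:time}).
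\item \textbf{The Value of the Curator.} For non-interactive local mechanisms the optimal constant is $((1-\alpha\beta)/(\alpha-\beta))^2$, even with joint post-processing (Theorem~\ref{thm:loc}). No choice of independent per-record noise is therefore optimal in the central model.
\end{enumerate}

\paragraph{Positioning.}
We know of no earlier determination of the leading constant for any of these privacy problems. A short non-private sketch does not settle them, because its codebook may expose the gallery and its randomized codewords create new false matches. The second effect causes the gap between Theorems~\ref{thm:ret} and~\ref{thm:fmr}.

\paragraph{Notation.}
Logarithms are natural, $1\le k\le n$ are integers, and $L=\log(n/k)$. Limits are taken as $L\to\infty$. Implicit constants may depend on the thresholds and on fixed slack parameters, but not on $n$, $k$, $d$ or the data. ``With high probability'' means with probability $1-o(1)$, with the same uniformity.

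\paragraph{Related Work.}
Similarities have been privatized through noisy projections \cite{KKMM}, randomized hashes \cite{FKM} and perturb-and-project \cite{CA,RR}. Other work releases neighbor counts \cite{AIMN}, protects index metadata \cite{HY}, or manages a RAG budget over many prompts \cite{Wu}. We study the release of record identifiers. Feldman and Xiao \cite{FX} related private learning to one-way communication, and our reductions are similar in spirit.

\emph{Near neighbor search.} Our code adapts the extraction and recentering of dense clusters from \cite{AR,ALRW}. The retrieval and local constants equal the data-dependent and data-independent space exponents of \cite{ALRW} at subpolynomial query time. Indyk and Wagner \cite{IW} give nearly tight orders of growth for non-private sketch size.

\emph{Private peeling.} Removing regions where a public model disagrees with the data follows ideas from private set cover \cite{GLMRT} and relative-error query release \cite{PREM}. Here the tested regions depend on the code being learned.

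\emph{Correlation testing.} The local upper bound uses quantization and binning \cite{SHA,HLPS}. The common direction in our hard galleries is analogous to the conditioning arguments of \cite{RW,HLPS}. For the local lower bound we prove the entropy inequality we need directly; see \cite{RW,HLPS,WG} for related converses. The central lower bounds use only its classical special case. The passage to a strong converse follows \cite{LHV}.

\section{Preliminaries}

\paragraph{Setup.}
A gallery is $\mathbf E=(\mathbf e_1,\dots,\mathbf e_n)\in(\mathbb S^{d-1})^n$. A probe $\mathbf q\in\mathbb S^{d-1}$ gives scores $s_j=\ip{\mathbf e_j}{\mathbf q}$. Record $j$ is \emph{genuine} if $s_j\ge\alpha$ and an \emph{impostor} if $s_j\le\beta$. A mechanism releases a random map $\mathbf q\mapsto\List(\mathbf q)\subseteq[n]$, jointly measurable in the output and the probe. Any released score function followed by thresholding or top-$k$ selection is of this form. We write $\FM(\mathbf q)$ for the number of listed impostors. A record is \emph{missed} if it is genuine and not listed.

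\paragraph{Differential Privacy.}
Galleries are adjacent if they differ in one record. A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if
\[
\Pr[\mathcal M(\mathbf E)\in B]\le e^\eps\Pr[\mathcal M(\mathbf E')\in B]+\delta
\]
for all adjacent galleries and all events $B$. Pure DP means $\delta=0$. We use post-processing and adaptive composition \cite{DR}.

A mechanism is \emph{local} if, given public randomness, each record independently produces an $(\eps,\delta)$-DP message, and $\List$ is a function of the messages and the public randomness.

\emph{Randomized response} with budget $\eps$ on an alphabet $\mathcal Z$ gives weight $e^\eps$ to the true symbol and weight $1$ to every other symbol. It is $(\eps,0)$-DP. Each wrong symbol has probability at most $e^{-\eps}$.

\paragraph{Dimension Reduction.}
A Gaussian projection to $O(L)$ dimensions \cite{DG}, followed by rounding to a net of the sphere, gives the following standard fact. For fixed $\xi>0$ there are a finite set $\X$ of unit vectors with $\log|\X|\le C_\xi L$ and a data-independent random map $\Psi:\mathbb S^{d-1}\to\X$ such that
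\begin{equation}\label{eq:jl}
\Pr\big[\,|\ip{\Psi\mathbf e}{\Psi\mathbf q}-\ip{\mathbf e}{\mathbf q}|>\xi\,\big]\le e^{-2L}
\qquad\text{for all }\mathbf e,\mathbf q.
\end{equation}

\paragraph{Design Objective.}
The worst-case success probabilities of a mechanism are
\begin{align*}
\Pret&=\inf_{\mathbf E,\mathbf q,i}\Pr\big[\,i\text{ is not missed, and }\FM(\mathbf q)<\max\{k,|\List(\mathbf q)|/2\}\,\big],\\
\Pfmr&=\inf_{\mathbf E,\mathbf q,i}\Pr\big[\,i\text{ is not missed, and }\FM(\mathbf q)<k\,\big].
\end{align*}
Thus $\Pfmr\le\Pret$. Call $(\mathbf E,\mathbf q,i)$ \emph{isolated} if $i$ is genuine and all other records are impostors. On an isolated instance, both success events say that $i\in\List(\mathbf q)$ and $|\List(\mathbf q)|\le k$.

\paragraph{Threat Model.}
The adversary receives the whole index and may know all records but one. Privacy therefore holds under unlimited adaptive querying. Accuracy concerns probes chosen independently of the mechanism's randomness. For such a workload of any size, a success probability of $1-o(1)$ makes the expected fraction of failures $o(1)$.

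\section{PeelCode Framework}

Let $t_1=t_1(\alpha,\beta)$ be the unique root in $(\beta,1)$ of
\[
(1-t)(1-\beta^2/t)=(\alpha-\beta)^2 .
\]
It exists because the left side decreases from $(1-\beta)^2$ to $0$. Define
\begin{equation}\label{eq:constants}
\boxed{
\begin{gathered}
\kr=\Big(\frac{1-\beta}{\alpha-\beta}\Big)^2,\qquad
\kl=\Big(\frac{1-\alpha\beta}{\alpha-\beta}\Big)^2=1+\frac{(1-\alpha^2)(1-\beta^2)}{(\alpha-\beta)^2},\\
\kf=1+\max_{\beta\le t\le t_1}\frac{(1-\max\{t,\alpha^2\})(1-\beta^2/t)}{(\alpha-\beta)^2}.
\end{gathered}}
\end{equation}
These are continuous functions of $(\alpha,\beta)$, and
\[
1<\kr<\kf<\kl .
\]
For the middle inequality take $t=\beta$. The resulting value exceeds $\kr$ by $1$ if $\alpha^2\le\beta$, and by $\beta(1-\alpha)^2/(\alpha-\beta)^2$ otherwise. The last inequality follows from $t_1<1$.

\subsection{Identification and Retrieval}

\paragraph{Operational Scenario.}
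A search service should find each strong match and return mostly relevant records. For $k=1$, success on an isolated instance means exact identification. If every record is an impostor, it means an empty list.

\paragraph{DP Mechanism.}
Choose a small constant $\xi$ with $1/\xi$ an integer, and set
\begin{equation}\label{eq:par}
a=\alpha-6\xi,\quad b=\beta+2\xi,\quad \Lambda=e^{\xi^3L},\quad K=\Lambda^3k,\quad \eps_1=\eps-6\xi L .
\end{equation}
\textsc{PeelCode} has four steps.
\begin{enumerate}
\item \emph{Reduce.} Publish $\Psi$ and compute $x_j=\Psi\mathbf e_j$.
\item \emph{Learn.} Using budget $O(1)$, publish an alphabet $\mathcal Z$, an encoder $\Enc:\X\to\mathcal Z$, and an acceptance set $Z_y\subseteq\mathcal Z$ for each $y\in\X$ (Appendix~\ref{app:learn}).
\item \emph{Report.} For each $j$, publish the output $\tilde z_j$ of randomized response on $\Enc(x_j)$ with budget $\eps_1$.
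\item \emph{Check.} Independently run the local test of Lemma~\ref{lem:local} with thresholds $(\beta+\xi,\beta)$ and false-accept probability $\Lambda^{-4}$. This costs at most $5\xi L$.
\end{enumerate}
Record $j$ is listed for $\mathbf q$ if $\tilde z_j\in Z_{\Psi\mathbf q}$ and the check accepts $j$.

The learning step starts from a code designed for the uniform distribution on $\X$. It privately removes the regions that hold too many records, and the codewords that hold too few. The former occupy a small part of the universe and the latter hold a small part of the gallery. Recursing on both therefore ends at bounded depth.

\begin{theorem}[Sharp Threshold for Retrieval]\label{thm:ret}
Fix $0<\beta<\alpha<1$ and $\eta>0$, and let $n/k\to\infty$.
\begin{enumerate}
\item[(a)] If $\eps\ge(\kr+\eta)L$, then for a suitable $\xi$ and every $d$, \textsc{PeelCode} is $(\eps,0)$-DP for large $L$ and $\Pret\to1$. Moreover, $\FM(\mathbf q)\le o(1)\max\{k,|\List(\mathbf q)|\}$ with high probability.
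\item[(b)] If $\eps\le(\kr-\eta)L$ and $d/\log n\to\infty$, then every $(\eps,\delta)$-DP mechanism has $\Pret\le\delta+o(1)$. This holds even with the infimum restricted to isolated instances.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:central}.
\end{proof}

Take $k=1$ and return a uniformly random member of the list. If a genuine record exists, the returned record has score above $\beta$ with high probability. This solves the near neighbor problem on the sphere with radius $\sqrt{2-2\alpha}$ and approximation factor $c=\sqrt{(1-\beta)/(1-\alpha)}$. By part (b), its privacy threshold is $c^4(c^2-1)^{-2}\log n$.

\subsection{Matching at a Prescribed False-Match Rate}

\paragraph{Operational Scenario.}
A threshold matcher must keep its false-match rate below $k/n$, however many records are genuine. A probe near the center of a dense cluster now constrains the mechanism. It must accept many of the cluster's codewords, while privacy forces distant records to report those codewords occasionally.

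\begin{theorem}[Sharp Threshold for False-Match-Rate Control]\label{thm:fmr}
Fix $0<\beta<\alpha<1$ and $\eta>0$, and let $n/k\to\infty$.
\begin{enumerate}
\item[(a)] If $\eps\ge(\kf+\eta)L$, then for a suitable $\xi$ and every $d$, \textsc{PeelCode} is $(\eps,0)$-DP for large $L$ and $\Pfmr\to1$.
\item[(b)] If $\eps\le(\kf-\eta)L$ and $d/\log n\to\infty$, then every $(\eps,\delta)$-DP mechanism has $\Pfmr\le(1+\delta)/2+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:central}.
\end{proof}

The maximum in \eqref{eq:constants} is attained at the point of $[\beta,t_1]$ nearest to $\alpha^2$. Hence
\[
\kf=\begin{cases}
1+\kr,&\beta\ge\alpha^2,\\[3pt]
1+\dfrac{(1-\alpha^2)(\alpha+\beta)}{\alpha^2(\alpha-\beta)},&\alpha(2\alpha^2-1)\le\beta\le\alpha^2,\\[9pt]
1+\dfrac{1-\alpha^2}{1-t_1},&\beta\le\alpha(2\alpha^2-1).
\end{cases}
\]

\begin{proposition}[Polynomial Time]\label{prop:time}
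The accuracy guarantees of Theorems~\ref{thm:ret}(a) and~\ref{thm:fmr}(a) are also attained by an $(\eps,\delta)$-DP mechanism with $\delta=\exp(-(n/k)^{\xi^3})$ whose construction and queries take $\mathrm{poly}(n,d)$ real arithmetic and sampling operations. The degree of the polynomial depends on $\alpha,\beta,\eta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\subsection{Per-Record Perturbation}

\begin{theorem}[Sharp Threshold for Local Mechanisms]\label{thm:loc}
Fix $0<\beta<\alpha<1$ and $\eta>0$, and let $n/k\to\infty$.
\begin{enumerate}
\item[(a)] If $\eps\ge(\kl+\eta)L$, then for every $d$ a local $(\eps,0)$-DP mechanism has $\Pfmr\to1$.
\item[(b)] If $\eps\le(\kl-\eta)L$ and $d/\log n\to\infty$, then every local $(\eps,\delta)$-DP mechanism has $\Pret\le\delta+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:localcode} and~\ref{app:locallower}.
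\end{proof}

The ratio $\kl/\kr=((1-\alpha\beta)/(1-\beta))^2$ lies in $(1,4)$. It approaches $4$ when first $\alpha\downarrow\beta$ and then $\beta\uparrow1$.

\section{Budget Scaling: Gaussian Scores vs.\ PeelCode}

Consider \textsc{ScoreShield} for a single probe, with $d\ge2$, noise variance $\sigma^2$ and any post-processing. Compare an isolated instance having scores $\alpha$ and $\beta$, and a uniformly random target, with a gallery whose scores all equal $\beta$. In the second case the target lies in a list of size at most $k$ with probability at most $e^{-L}$. By the Neyman--Pearson lemma, a success probability bounded away from zero requires $(\alpha-\beta)/\sigma\ge(1-o(1))\sqrt{2L}$.

A clipped score equals $1$ with probability $1/2$ when the true score is $1$, and with probability at most $e^{-2/\sigma^2}/2$ when it is $-1$. For fixed $\delta<1/2$, privacy thus requires
\begin{equation}\label{eq:gauss}
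\eps\ge 2/\sigma^2+\log(1-2\delta).
\end{equation}
Together these give $\eps\ge(4-o(1))L/(\alpha-\beta)^2$. The table shows the coefficient of $L$ in each case.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$(\alpha,\beta)$&$\kr$&$\kf$&$\kl$&Gaussian scores, one probe (lower bound)\\
\midrule
$(0.6,0.3)$&5.44&6.33&7.47&44.4\\
$(0.8,0.7)$&9&10&19.36&400\\
$(0.9,0.8)$&4&4.99&7.84&400\\
\bottomrule
\end{tabular}
\end{center}

The comparison uses the actual privacy loss of the Gaussian mechanism. The calibration $\sigma=2\sqrt{2\log(2/\delta)}/\eps$ used in \cite{RR} is not valid for large $\eps$. At nominal parameters $(100,10^{-4})$, the right side of \eqref{eq:gauss} exceeds $250$.

\section{Conclusion}

For worst-case high-dimensional galleries, the optimal budget is $(\kappa+o(1))\log(n/k)$ with $\kappa$ given by \eqref{eq:constants}. The constant depends both on the trust model and on how false matches are counted. Reaching the central optimum requires each record's encoding to depend on the rest of the gallery, and a constant privacy budget suffices to learn that dependence.

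\section{Limitations and Future Works}

The results are asymptotic. The lower-order terms and the running-time exponent of \textsc{PeelCode} are large, and we report no experiments. We do not prove that the pure-DP version runs in polynomial time. Accuracy for probes chosen after seeing the index, interactive local protocols, and the optimal constants in dimension $O(\log n)$ are not covered. Only identifiers are released, so revealing record contents would need separate protection. Finally, a budget of order $\log(n/k)$ is a weak guarantee. The lower bounds show that a smaller one requires changing the task or restricting the galleries.

\appendix

\section{Codes for Cosine Matching}

\subsection{A Data-Independent Code}\label{app:localcode}

\begin{lemma}[Local Test]\label{lem:local}
Fix $0<\beta<\alpha<1$ and let $R\to\infty$. There is a pure local test with budget $(\kl+o(1))R$ that accepts each genuine record with high probability and each impostor with probability at most $e^{-R}$.
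\end{lemma}

\begin{proof}
Put $c=(\alpha-\beta)^2/(1-\beta^2)$, let $h\to\infty$, and write $z=\sqrt{2h}$. Publish $M=\lceil e^{h+h^{2/3}}\rceil$ independent standard Gaussian vectors $g_l$. Also publish an independent uniformly random function $H:[M]\to[M']$, where $M'=\lceil e^{(1-\alpha^2+c)h}\rceil$.

A record $\mathbf e$ finds the first $J$ with $\ip{g_J}{\mathbf e}\in[z,z+1]$. Each trial succeeds with probability $e^{-h-O(\sqrt h)}$, so $J$ exists with high probability. Its symbol is $H(J)$, or $\bot$ if there is no such $J$. It reports this symbol by randomized response with budget $\log(hM')$, which is truthful with high probability.

A probe \emph{marks} $l$ if $\ip{g_l}{\mathbf q}\ge\alpha z-\sqrt z$, and accepts the hashes of the marked indices. The expected number of marked indices is at most $e^{(1-\alpha^2)h+o(h)}$.

Let $s=\ip{\mathbf e}{\mathbf q}$. Given $V=\ip{g_J}{\mathbf e}$, the variable $\ip{g_J}{\mathbf q}$ has law $N(sV,1-s^2)$. If $s\ge\alpha$, then $J$ is marked with high probability. If $s\le\beta$, then $J$ is marked with probability at most $e^{-ch+o(h)}$, because $(\alpha-s)/\sqrt{1-s^2}$ decreases in $s$. An impostor can also be accepted through a hash collision with another marked index, or through a wrong report. Each has probability at most $e^{(1-\alpha^2)h+o(h)}/M'\le e^{-ch+o(h)}$. Take $h=(1+o(1))R/c$ and note that $(1-\alpha^2+c)/c=\kl$.
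\end{proof}

Taking $R=L+\sqrt L$ gives $\E\,\FM=o(k)$, which proves Theorem~\ref{thm:loc}(a). For the check step of \textsc{PeelCode}, take $R=4\xi^3L$. Since $\kl(\beta+\xi,\beta)\le\xi^{-2}$, its budget is at most $5\xi L$ for large $L$.

\subsection{A Code for a Public Population}

Fix $0<b<a<1$. In this subsection $t_1$, $\kr$ and $\kf$ are evaluated at $(a,b)$. Define the continuous non-increasing function $\Gamma:[0,1]\to(0,1]$ by
\[
\Gamma(t)=a^2-t\quad(t\le ab),\qquad
\Gamma(t)=\frac{(a-b)^2}{1-b^2/\min\{t,t_1\}}\quad(t\ge ab).
\]
We will use the identity
\begin{equation}\label{eq:id}
(a-AQ)^2-(a^2-A^2)(1-Q^2)=(aQ-A)^2 .
\end{equation}

\begin{lemma}[Geometry of a Cluster]\label{lem:geom}
For $t\in[0,1]$,
\begin{equation}\label{eq:rates}
\frac{1-t}{\Gamma(t)}\le\kr,\qquad \frac{1-\max\{t,a^2\}}{\Gamma(t)}\le\kf-1 .
\end{equation}
Furthermore, suppose $A=\sqrt t$ and $Q\in[-1,1]$ satisfy
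\begin{equation}\label{eq:range}
AQ+\sqrt{(1-A^2)(1-Q^2)}\ge a .
\end{equation}
Then $(a-\min\{AQ,b\})^2\ge\Gamma(t)(1-Q^2)$.
\end{lemma}

\begin{proof}
The function $(1-t)/\Gamma(t)$ increases on $[0,b]$ and decreases on $[b,1]$. Its value at $b$ is $\kr$. The second ratio in \eqref{eq:rates} is the minimum of this function and $(1-a^2)/\Gamma(t)$. It is therefore non-decreasing on $[0,b]$ and non-increasing on $[t_1,1]$. Its maximum on $[b,t_1]$ is $\kf-1$ by definition.

For the last claim there are three cases.

If $t\le ab$, then $a-\min\{AQ,b\}\ge a-AQ>0$ and \eqref{eq:id} applies.

If $ab\le t\le t_1$, consider $(a-\min\{AQ,b\})/\sqrt{1-Q^2}$. For $Q<b/A\le A/a$ its derivative has the sign of $aQ-A$, which is negative. For $Q>b/A$ it increases. Its minimum is thus at $Q=b/A$, where its square is $\Gamma(t)$.

If $t>t_1$, put $A_1=\sqrt{t_1}$ and $Q_1=b/A_1<A_1$. The definition of $t_1$ gives $\arccos Q_1=\arccos A_1+\arccos a$. Condition \eqref{eq:range} gives $\arccos Q\le\arccos A+\arccos a$, so $Q\ge Q_1>0$. Hence $\Gamma(t)(1-Q^2)\le\Gamma(t)(1-Q_1^2)=(a-b)^2$.
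\end{proof}

\begin{lemma}[Population Code]\label{lem:code}
Fix $C$ and $\xi>0$ with $1/\xi$ an integer, and let $R\to\infty$. Let $\X$ be a finite set of unit vectors with $\log|\X|\le CR$, and let $\emptyset\ne U\subseteq\X$. There is a random code, consisting of an alphabet $\Y$, a map $\phi:U\to\Y$ and sets $B_y\subseteq\Y$, such that for every $y\in\X$:
\begin{enumerate}
\item[(i)] $|\Y|\le e^{(\kr+2\xi)R}$ always;
\item[(ii)] $\E|B_y|\le e^{(\kf-1+2\xi)R}$;
\item[(iii)] $\Pr[\phi(x)\notin B_y]=o(1)$ for each $x\in U$ with $\ip xy\ge a+5\xi$;
\item[(iv)] the set $F_y=\{x\in U:\ip xy\le b,\ \phi(x)\in B_y\}$ has $\E|F_y|=O(e^{-R})|U|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\xi^3R$. We build a tree with \emph{cluster edges} and \emph{coding edges}. A node $v$ has a nonempty set $U_v\subseteq U$, a unit axis $u$, and an integer level $0\le\ell\le\xi^{-2}$. With $A=\xi\sqrt\ell$, every $x\in U_v$ satisfies
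\begin{equation}\label{eq:height}
A\le\ip xu\le A+\xi .
\end{equation}
Write $x^\perp$ for the component of $x$ orthogonal to $u$, so that $\|x^\perp\|^2\le1-A^2$ on $U_v$. The root has set $U$, level $0$, and an axis in an added coordinate orthogonal to $\X$. A node is a leaf once its path contains $\xi^{-3}$ coding edges. Other nodes are expanded as follows.

\emph{Cluster edges.} Start with $U_v^\circ=U_v$. While some $y\in\X$ makes the set $\{x\in U_v^\circ:\ip{x^\perp}{y^\perp}>\xi\}$ larger than $e^{-\tau}|U_v^\circ|$, remove that set from $U_v^\circ$. Give it the axis
\[
u'=\frac{Au+\xi\,y^\perp/\|y^\perp\|}{\sqrt{A^2+\xi^2}} .
\]
Its points satisfy $\ip x{u'}\ge\xi\sqrt{\ell+1}$. Split it into children according to the level $\lfloor\ip x{u'}^2/\xi^2\rfloor$. These children satisfy \eqref{eq:height} and have level above $\ell$, so a path has at most $\xi^{-2}$ cluster edges. A node has at most $D=\xi^{-2}(1+e^\tau\log|\X|)$ cluster children. When the removals end,
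\begin{equation}\label{eq:regular}
|\{x\in U_v^\circ:\ip{x^\perp}{y^\perp}>\xi\}|\le e^{-\tau}|U_v^\circ|\qquad\text{for all }y\in\X .
\end{equation}

\emph{Coding edges.} Put $\nu=\tau/\Gamma(A^2)$ and $h=\nu(1-A^2)$. Draw $\lceil2\tau e^h\rceil$ fresh standard Gaussian vectors. For $x\in U_v^\circ$, let $r_x$ be the density of $N(\sqrt{2\nu}\,x^\perp,I)$ relative to $N(0,I)$. The point $x$ scans the vectors and stops at $g$ with probability $\min\{1,e^{-h}r_x(g)\}$, using independent coins that form part of the code. Points stopping at the same vector form a child with the same axis and level. That vector labels the edge.

Under $N(\sqrt{2\nu}\,x^\perp,I)$, the variable $\log r_x$ is Gaussian with mean $\nu\|x^\perp\|^2\le h$. So $r_x\le e^h$ with probability at least $1/2$ under that law, and each trial stops with probability at least $e^{-h}/2$. It follows that $x$ fails to stop with probability at most $e^{-\tau}$. It also follows that the selected vector has density at most $2r_x$ relative to $N(0,I)$.

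\emph{The code.} The alphabet consists of the leaves and a symbol $\bot$. Let $\phi(x)$ be the leaf reached by $x$, or $\bot$ if a scan fails. At a node, put $Q=\ip yu$. The probe $y$ \emph{passes} the coding edge labeled $g$ if \eqref{eq:range} holds and
\[
\hat s:=AQ+\ip g{y^\perp}/\sqrt{2\nu}\ \ge\ a+3\xi .
\]
Let $B_y$ be the set of leaves whose coding edges are all passed by $y$.

\emph{Proof of (i) and (ii).} By \eqref{eq:rates}, a node has at most $3\tau e^{\kr\tau}$ coding children. If $A<a$, then by \eqref{eq:id} a standard Gaussian label is passed with probability at most $e^{-\nu(a^2-A^2)}$. For every $A$, the conditional expected number of passed coding edges out of a node is therefore at most
\[
3\tau e^{\nu(1-\max\{A^2,a^2\})}\le3\tau e^{(\kf-1)\tau}.
\]
There are $O(1)$ possible sequences of edge types. For each sequence, multiply these bounds over its $\xi^{-3}$ coding edges. Its cluster edges contribute a factor of at most $D^{\xi^{-2}}=e^{\xi R+O(\log R)}$. This proves (i) and (ii).

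\emph{Proof of (iii).} If $g\sim N(\sqrt{2\nu}\,x^\perp,I)$, then $\hat s$ has mean $m_x=AQ+\ip{x^\perp}{y^\perp}$ and variance $(1-Q^2)/(2\nu)$. By \eqref{eq:height}, $|m_x-\ip xy|\le\xi$. For the vector that $x$ selects, the density bound $2r_x$ gives
\begin{equation}\label{eq:tail}
\Pr[\pm(\hat s-m_x)\ge z]\le\exp\big(-\nu z^2/(1-Q^2)\big)\qquad(z>0)
\end{equation}
for each sign. The right side is read as $0$ when $Q^2=1$. If $\ip xy\ge a+5\xi$, then $m_x\ge a+4\xi$, and \eqref{eq:range} follows by Cauchy--Schwarz. Since $\nu\ge\tau$, the total failure probability is at most $\xi^{-3}(e^{-\tau}+e^{-\xi^2\tau})$.

\emph{Proof of (iv).} Call $x$ \emph{far} if $\ip xy\le b$. We claim that the expected number of far points of $U_v^\circ$ that take a passed edge is at most $3e^{-\tau}$ times the number of far points of $U_v^\circ$. We may assume \eqref{eq:range}. By \eqref{eq:tail} and Lemma~\ref{lem:geom}, a point with
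\begin{equation}\label{eq:mean}
m_x\le\min\{AQ,b\}+3\xi
\end{equation}
takes a passed edge with probability at most $e^{-\tau}$.

If $AQ\ge b-2\xi$, every far point satisfies \eqref{eq:mean}. If $AQ<b-2\xi$, every point with $\ip{x^\perp}{y^\perp}\le\xi$ is far and satisfies \eqref{eq:mean}. In that case \eqref{eq:regular} shows that at least half of $U_v^\circ$ is far, and that the remaining points number at most $2e^{-\tau}$ times the far count. The claim follows in both cases.

Cluster edges only partition points, and whether all earlier edges were passed is a property of the node. Applying the claim conditionally at each coding depth gives $\E|F_y|\le(3e^{-\tau})^{\xi^{-3}}|U|=O(e^{-R})|U|$.
\end{proof}

\section{Private Learning of the Codebook}\label{app:learn}

\subsection{Peeling}

\begin{lemma}[Private Peeling]\label{lem:peel}
Let $\mathcal S$ be a public family of subsets of a finite set. Let $w$ be a signed measure on that set such that replacing one record changes each $w(V)$ by at most $1$. Suppose $K/\log(2+|\mathcal S|)\to\infty$. There is a $(1,0)$-DP choice of $\mathcal L\subseteq\mathcal S$ whose union $V$ satisfies, with high probability,
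\begin{equation}\label{eq:peel}
w(S\setminus V)\le2K\quad\text{for all }S\in\mathcal S,\qquad\text{and}\qquad w(V)\ge K|\mathcal L|/2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\mathcal L$ with weight $\exp((w(V)-K|\mathcal L|)/2)$. This is the exponential mechanism \cite{MT} for a score of sensitivity $1$, so it is $(1,0)$-DP.

Fix $S$. A family with $w(S\setminus V)>2K$ does not contain $S$. Adding $S$ is injective on such families and multiplies their weight by more than $e^{K/2}$. The first condition thus fails with probability at most $|\mathcal S|e^{-K/2}$.

A family violating the second condition is nonempty and has weight at most $e^{-K|\mathcal L|/4}$. The empty family has weight $1$. The failure probability is thus at most $(1+e^{-K/4})^{|\mathcal S|}-1=o(1)$.
\end{proof}

\subsection{The Recursion}

Use the parameters \eqref{eq:par}, and write $\mu(U)=|\{j:x_j\in U\}|$. The learning step calls $\textsc{Learn}(\X,n)$, where $\textsc{Learn}(U,N)$ is the following procedure. Different calls use disjoint alphabets.
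\begin{enumerate}
\item If $U=\emptyset$, stop. If $N\le K$, encode all of $U$ by one new symbol, add it to $\mathcal Z$ and to every $Z_y$, and stop.
\item Draw the code of Lemma~\ref{lem:code} for $U$ with $R=\log(N/k)\in[3\xi^3L,L]$. Call $y\in\X$ \emph{ordinary} if $|F_y|\le\Lambda(k/N)|U|$.
\item Peel the sets $F_y$ with $y$ ordinary, using $w=\mu$. Call the union $U^+$.
\item Peel the sets $B_y$, $y\in\X$, using the following signed measure on $\Y$:
\[
w(B)=\frac{N|B|}{\Lambda|\Y|}-\mu\big(\phi^{-1}(B)\setminus U^+\big).
\]
Call the union $\Y^-$, and put $U^-=\phi^{-1}(\Y^-)\setminus U^+$.
\item Add $\Y\setminus\Y^-$ to $\mathcal Z$, and add $B_y\setminus\Y^-$ to $Z_y$ for each $y$. Set $\Enc=\phi$ on $U\setminus(U^+\cup U^-)$.
\item Call $\textsc{Learn}(U^+,N)$ and $\textsc{Learn}(U^-,N/\Lambda)$.
\end{enumerate}
If the recursion depth would exceed the constant $\lceil(C_\xi+1)\xi^{-3}\rceil+1$, the mechanism aborts and outputs empty lists. There are therefore $O(1)$ calls. They access the gallery only through Lemma~\ref{lem:peel}, so the whole procedure is $(O(1),0)$-DP.

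\begin{lemma}[The Learned Code]\label{lem:learn}
Assume $\eps_1\ge(\kr(a,b)+3\xi)L$. Fix $x_1,\dots,x_n,y\in\X$ and $i\in[n]$, and let $\mathcal C=\{j:\Enc(x_j)\in Z_y\}$. With high probability there is no abort, and:
\begin{enumerate}
\item[(i)] $|\mathcal Z|=o(e^{\eps_1})$;
\item[(ii)] $i\in\mathcal C$ if $\ip{x_i}y\ge a+5\xi$;
\item[(iii)] only $O(K)$ indices $j\in\mathcal C$ have $\ip{x_j}y\le b$;
\item[(iv)] $ne^{-\eps_1}|Z_y|\le|\mathcal C|+O(K)$;
\item[(v)] $ne^{-\eps_1}|Z_y|\le k$, provided also that $\eps_1\ge(\kf(a,b)+3\xi)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditionally on the past, each of the following holds with high probability in a call that reaches step 2.
\begin{itemize}
\item Both peelings satisfy \eqref{eq:peel}, since $K\ge\Lambda^3$ and $\log|\X|=O(L)$.
\item The probe $y$ is ordinary, by Lemma~\ref{lem:code}(iv) and Markov's inequality.
\item If $x_i\in U$ and $\ip{x_i}y\ge a+5\xi$, then $\phi(x_i)\in B_y$.
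\end{itemize}
By a union bound, assume that these hold in every call.

We show by induction that every call has $\mu(U)\le N$. The call on $U^+$ inherits this bound. Step 4 gives $w(\Y^-)\ge0$, hence $\mu(U^-)\le N/\Lambda$. Given $\mu(U)\le N$, step 3 selects at most $2N/K$ sets, so
\[
|U^+|\le\frac{2N}K\cdot\frac{\Lambda k}N\,|U|\le|U|/\Lambda .
\]
Each recursive call thus reduces $|U|$ or $N$ by a factor of at least $\Lambda$ and increases neither. The depth limit is not exceeded, and $\Enc$ is defined on all of $\X$.

Claim (i) follows from Lemma~\ref{lem:code}(i). For (ii), the call that encodes $x_i$ keeps its symbol and places it in $Z_y$. For (iii), a call that stops at step 1 encodes at most $K$ records. Any other call contributes at most $\mu(F_y\setminus U^+)\le2K$.

For (iv), a call that stops at step 1 contributes at most $ne^{-\eps_1}\le k$. For any other call, let $c$ be the number of members of $\mathcal C$ that it encodes. The first condition in \eqref{eq:peel}, applied in step 4, reads
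\[
\frac N{\Lambda|\Y|}\,|B_y\setminus\Y^-|\le c+2K .
\]
Put $\kappa'=\kr(a,b)+2\xi\ge1$. Then
\[
\frac{n\Lambda|\Y|}N\le\Lambda\,\frac nN\Big(\frac Nk\Big)^{\kappa'}\le\Lambda e^{\kappa'L}\le e^{\eps_1}.
\]
So $ne^{-\eps_1}|B_y\setminus\Y^-|\le c+2K$. Summing over calls proves (iv).

Finally, Lemma~\ref{lem:code}(ii) gives $\E|Z_y|=O(e^{(\kf(a,b)-1+2\xi)L})$. Markov's inequality proves (v).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ret}(a) and~\ref{thm:fmr}(a)}\label{app:upper}

Let $\kappa$ denote $\kr$ or $\kf$, according to the theorem. By continuity, choose $\xi$ so small that $b<a$ and $\kappa(a,b)+9\xi\le\kappa(\alpha,\beta)+\eta$. Then $\eps_1\ge(\kappa(a,b)+3\xi)L$.

\emph{Privacy.} Once the code is published, a replaced record affects only its own report and its own check message. The total budget is at most $O(1)+\eps_1+5\xi L\le\eps$ for large $L$.

\emph{Accuracy.} Fix $(\mathbf E,\mathbf q,i)$ and put $y=\Psi\mathbf q$. By \eqref{eq:jl}, with high probability $\Psi$ changes the score of $i$ by at most $\xi$, and changes at most $k$ scores by more than $\xi$. Condition on such a $\Psi$ and on a learned code satisfying Lemma~\ref{lem:learn}. Put
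\[
G=\{j\in\mathcal C:s_j\ge\beta+\xi\}.
\]
Claim (iii) gives $|\mathcal C\setminus G|=O(K)$, and claim (ii) gives $i\in G$ if $i$ is genuine. By claim (i) and Lemma~\ref{lem:local}, each member of $G$ is listed with high probability. So with high probability $i$ is not missed and, by Markov's inequality, $|\List(\mathbf q)|\ge|G|/2$.

An impostor either lies in $\mathcal C\setminus G$, or reports a symbol of $Z_y$ with probability at most $e^{-\eps_1}|Z_y|$. The check is independent of the reports, so
\[
\E\,\FM(\mathbf q)\le\Lambda^{-4}\big(O(K)+ne^{-\eps_1}|Z_y|\big).
\]
For Theorem~\ref{thm:fmr}, claim (v) bounds this by $O(k/\Lambda)$, so $\FM(\mathbf q)<k$ with high probability. For Theorem~\ref{thm:ret}, claim (iv) bounds it by $O((|G|+k)/\Lambda)$. Hence $\FM(\mathbf q)\le\Lambda^{-1/2}\max\{k,|\List(\mathbf q)|\}$ with high probability. \qed

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:time}

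The net $\X$, the trees and the codebooks have size $e^{O(L)}\le n^{O(1)}$ and can be built explicitly. Only the sampling in Lemma~\ref{lem:peel} needs replacing. We adapt the set-cover analysis of \cite{GLMRT}.

Sweep through $\mathcal S$ repeatedly. On visiting $S$ with current union $V$, add it with the probability $p$ given by
\[
\log\frac p{1-p}=\frac{w(S\setminus V)-K}{\sqrt K}.
\]
Stop after a sweep with no addition, or after $|\mathcal S|+1$ sweeps. Adding a set with $w(S\setminus V)<K/2$, or skipping one with $w(S\setminus V)>2K$, has probability at most $e^{-\sqrt K/2}$ per visit. With high probability neither occurs. Then no set is added twice, some sweep makes no addition, and \eqref{eq:peel} holds.

Inserting or deleting a record changes $w$ by at most a unit mass at one point $z$. Only visits with $z\in S\setminus V$ are affected. At most one of them is an addition, with likelihood ratio at most $e^{1/\sqrt K}$. Each affected skip has ratio at most $1+(e^{1/\sqrt K}-1)p$.

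Consider $\exp(\sum p)$, summed over the affected visits so far and set to zero at an affected addition. It is a supermartingale because $(1-p)e^p\le1$. So the sum of $p$ over affected skips exceeds $\sqrt K$ with probability at most $e^{-\sqrt K}$. Otherwise the privacy loss is at most $3$. Treating a replacement as a deletion followed by an insertion, one peeling is $(6,22e^{-\sqrt K})$-DP. There are $O(1)$ peelings and $\sqrt K\ge\Lambda^{3/2}$, so the total $\delta$ is at most $e^{-\Lambda}$ for large $L$. \qed

\section{Lower Bounds}

\subsection{Gaussian Inequalities}

Let $\gamma$ be the standard Gaussian measure in any dimension. Integrals and inner products of functions are taken with respect to $\gamma$. Write $\T_sf(x)=\E f(sx+\sqrt{1-s^2}\,Z)$ with $Z\sim\gamma$. For probability densities put $\Ent(f)=\int f\log f$ and $D(f\|g)=\int f\log(f/g)$. Define
\[
\lambda(a,b)=\Big(\frac{a-b}{1-ab}\Big)^2 .
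\]
The case $b=0$ of the next lemma is the classical Gaussian strong data-processing inequality.

\begin{lemma}[Entropy Comparison]\label{lem:ent}
If $0\le b<a<1$ and $f$ is a bounded probability density, then $D(\T_af\|\T_bf)\le\lambda(a,b)\Ent(f)$.
\end{lemma}

\begin{proof}
Replacing $f$ by $r\T_rf+1-r$ does not increase its entropy, and $D$ is lower semicontinuous in $L^1$. Letting $r\uparrow1$, we may assume that $f$ is smooth, bounded below by a positive constant, and has bounded derivatives. We may likewise assume $b>0$.

Write $f_s=\T_sf$ and $J(s)=s^{-2}\int|\nabla f_s|^2/f_s$. The identity $\nabla\T_r=r\T_r\nabla$ and Cauchy--Schwarz show that $J$ is non-decreasing. Since $s\,\partial_sf_s=-(\Delta-x\cdot\nabla)f_s$, integration by parts gives $\frac{d}{ds}\Ent(f_s)=sJ(s)$.

For $0\le t\le\log(1/b)$, put
\[
v(t)=(1-B)e^{-t}+Be^t,\qquad B=\frac{b(a-b)}{1-b^2}.
\]
This positive convex function has endpoint values $1$ and $a$, so $v\le1$. Let $p=f_{v(t)}$, $q=f_{e^{-t}}$ and $F=\nabla\log(p/q)$. Integrating by parts and completing the square,
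\[
\frac d{dt}D(p\|q)=\int p\Big(\frac{v+v'}v\,F\cdot\nabla\log p-|F|^2\Big)
\le\frac{(v+v')^2}4J(v)=B^2e^{2t}J(v).
\]
Define $z(t)\in[a,1]$ by $1-z^2=(1-a^2)(e^{2t}-1)/(b^{-2}-1)$. The ratio
\[
\frac{1-v^2}{e^{2t}-1}=(1-B)^2e^{-2t}-B^2
\]
decreases in $t$, and $v=z$ at the right endpoint. Hence $v\le z$ throughout. Also $B^2e^{2t}=-czz'$, where $c=(a-b)^2/((1-a^2)(1-b^2))$. Integrating in $t$ gives
\begin{equation}\label{eq:ent}
D(f_a\|f_b)\le c\int_a^1zJ(z)\,dz=c\big(\Ent(f)-\Ent(f_a)\big).
\end{equation}
With $r=\sqrt{b/a}$, Jensen's inequality gives
\[
\int f_a\log f_b\ge\int f_a\,\T_r\log\T_rf_a=\Ent(\T_rf_a)\ge0 .
\]
Thus $D(f_a\|f_b)\le\Ent(f_a)$. Substitute this into \eqref{eq:ent} and use $c/(1+c)=\lambda(a,b)$.
\end{proof}

\begin{lemma}[Comparison of Acceptance Probabilities]\label{lem:two}
Fix $0\le b<a<1$ and $\lambda>\lambda(a,b)$. There is a constant $C$, independent of the dimension, with the following property. If $R\in\mathbb R$, $0\le f\le e^R$, $\int f\le1$ and $0\le g\le1$, then
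\[
\ip f{\T_ag}\le2\big(e^{\lambda R}\ip f{\T_bg}\big)^{1/C}.
\]
\end{lemma}

\begin{proof}
Assume $p=\ip f{\T_ag}>0$. Let $S=\{\T_ag\ge p/2\}$ and $m=\int_Sf$. Then $m\ge p/2$, and the density $f^*=f\mathbf 1_S/m$ has entropy at most $R+\log(2/p)$.

Choose $\theta\in(a,1)$ such that $a'=a/\theta$ and $b'=b/\theta$ satisfy $\lambda(a',b')\le\lambda$. Put $G=\T_\theta g$. Borell's reverse hypercontractive inequality \cite{Bor} states that, for $0<\varrho<1$ and $h\ge0$,
\[
\int\log\T_\varrho h\ge\frac1{1-\varrho^2}\log\int h^{1-\varrho^2}.
\]
Apply it with $h(z)=g(ax+\sqrt{1-a^2}\,z)$ and $\varrho^2=(\theta^2-a^2)/(1-a^2)$. Since $h^{1-\varrho^2}\ge h$, we obtain $\T_{a'}\log G(x)\ge C'\log\T_ag(x)$, where $C'=1/(1-\varrho^2)$. The variational inequality for relative entropy and Lemma~\ref{lem:ent} now give
\begin{align*}
\log\ip{f^*}{\T_bg}=\log\ip{\T_{b'}f^*}G
&\ge\ip{\T_{a'}f^*}{\log G}-D(\T_{a'}f^*\|\T_{b'}f^*)\\
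&\ge-\lambda R-(C'+\lambda)\log(2/p).
\end{align*}
Since $f\ge(p/2)f^*$, the claim holds with $C=1+C'+\lambda$.
\end{proof}

We also use the following consequence of Gaussian concentration and a union bound. Suppose $d/\log n\to\infty$. For any $O(n)$ pairs of coordinatewise correlated standard Gaussian vectors in dimension $d$ or $d-1$, with high probability every cosine is within $o(1)$ of the corresponding correlation.

\subsection{Proof of Theorems~\ref{thm:ret}(b) and~\ref{thm:fmr}(b)}\label{app:central}

\emph{The gallery.} Fix a unit vector $\mathbf u$ and identify its orthogonal complement with $\mathbb R^{d-1}$. For $A\in[0,1]$ write $\iota_A(x)=A\mathbf u+\sqrt{1-A^2}\,x/\|x\|$. Fix $t\in[\beta,t_1)$ and put $A=\sqrt t$.

In the \emph{symmetric experiment}, the records are independent. Each equals $-\mathbf u$ with probability $1/2$ and otherwise equals $\iota_A(X_j)$, where $X_j\sim\gamma$. The index $I$ is uniform and independent of the gallery and the release. Put
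\[
W=\big(I,(\mathbf e_j)_{j\ne I},\List\big),\qquad X=X_I .
\]
Let $P$ be the law of $(X,W)$ given $\mathbf e_I\ne-\mathbf u$, with marginal $P_W$. Let $P_0$ be the law of $W$ given $\mathbf e_I=-\mathbf u$.

Privacy implies $P(B)\le e^\eps(\gamma\otimes P_0)(B)+\delta$ for every event $B$. So the minimum $P'$ of the measures $P$ and $e^\eps\gamma\otimes P_0$ has mass at least $1-\delta$. Let $\psi$ be the density of the absolutely continuous part of $P_0$ with respect to $P_W$. The $W$-marginal of $P'$ is at most $P_W$. Hence $P'$ has a density $f_w(x)$ with respect to $\gamma\otimes P_W$ that satisfies
\[
\int f_w\le1,\qquad f_w\le e^{R(w)},\qquad R(w)=\eps+\log\psi(w).
\]
Values of $w$ with $\psi(w)=0$ have $f_w=0$ and contribute nothing below.

\emph{Two probes.} For $l=1,2$ put $Y_l=\rho_lX+\sqrt{1-\rho_l^2}\,Z_l$, with fresh Gaussian vectors $Z_l$, and let $\mathbf q_l=\iota_{Q_l}(Y_l)$. Under $P$, with high probability record $I$ has score
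\begin{equation}\label{eq:score}
AQ_l+\rho_l\sqrt{(1-A^2)(1-Q_l^2)}+o(1).
\end{equation}
Since $t<t_1$, the number
\[
r_1=\frac{(\alpha-\beta)^2}{(1-t)(1-\beta^2/t)}
\]
is less than $1$. Choose $Q_1$ slightly below $\beta/A$ and $\rho_1^2$ slightly above $r_1$, so that the limit in \eqref{eq:score} exceeds $\alpha$. Every other score is $-Q_1$ or $AQ_1+o(1)<\beta$. Thus $(\mathbf E,\mathbf q_1,I)$ is isolated with high probability.

The second probe is needed only for Theorem~\ref{thm:fmr}, where we assume $t\ne\alpha^2$. Put $r_2=\max\{\alpha^2-t,0\}/(1-t)$. Take $Q_2=\min\{1,A/\alpha\}$ and $\rho_2^2$ slightly above $r_2$. Again the limit in \eqref{eq:score} exceeds $\alpha$. All records equal to $-\mathbf u$ are impostors for $\mathbf q_2$.

Fix $\lambda_l\in(\rho_l^2,1)$. These choices allow $\lambda_l$ to be arbitrarily close to $r_l$.

\emph{Two tests.} Let $g^1_w(y)$ indicate that $\List(\iota_{Q_1}(y))$ contains $I$ and has size at most $k$. Let $g^2_w(y)$ indicate that $\List(\iota_{Q_2}(y))$ contains $I$ and contains fewer than $k$ indices $j\ne I$ with $\mathbf e_j=-\mathbf u$. Outside an event of probability $o(1)$, success of either kind on $(\mathbf E,\mathbf q_1,I)$ implies $g^1_W(Y_1)=1$. Similarly, success in the sense of $\Pfmr$ on $(\mathbf E,\mathbf q_2,I)$ implies $g^2_W(Y_2)=1$.

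Fix $y$ and consider the symmetric experiment. The event $\{g^1_W(y)=1\}$ places $I$ in a set of size at most $k$ that is independent of $I$. So does the event $\{g^2_W(y)=1,\ \mathbf e_I=-\mathbf u\}$. Both have probability at most $k/n$. Conditioning costs a factor of $2$, so
\[
\E_{P_W}\!\int g^1_W\le2e^{-L},\qquad
\E_{P_W}\Big[\psi(W)\int g^2_W\Big]\le\E_{P_0}\!\int g^2_W\le2e^{-L}.
\]
Also $\E_{P_W}\psi\le1$. By Markov's inequality, all $w$ outside a set of $P_W$-measure $O(1/L)$ satisfy
\[
R(w)\le\eps+\log L,\qquad \int g^1_w\le Le^{-L},\qquad \int g^2_w\le Le^{\eps-R(w)-L}.
\]
Put $p_l(w)=\ip{f_w}{\T_{\rho_l}g^l_w}$. For these $w$, Lemma~\ref{lem:two} with $b=0$ gives constants $C_1,C_2$ such that
\begin{equation}\label{eq:p}
p_1(w)\le2\big(Le^{\lambda_1R(w)-L}\big)^{1/C_1},\qquad
p_2(w)\le2\big(Le^{\eps-L-(1-\lambda_2)R(w)}\big)^{1/C_2}.
\end{equation}

\emph{Retrieval.} Take $t=\beta$, so that $r_1=1/\kr$. Choose the parameters so that $\lambda_1(\kr-\eta)<1$. The first bound in \eqref{eq:p} is then $o(1)$. Therefore
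\[
\Pret\le\Pr[g^1_W(Y_1)=1]+o(1)\le\delta+\E_{P_W}p_1(W)+o(1)=\delta+o(1).
\]
Only isolated instances were used.

\emph{False-match rate.} The quantity $(1-r_2)/r_1$ is exactly the function of $t$ maximized in \eqref{eq:constants}. By continuity, we may choose $t\in[\beta,t_1)\setminus\{\alpha^2\}$ and the other parameters so that
\[
\eps\le\Big(1+\frac{1-\lambda_2}{\lambda_1}-\frac\eta2\Big)L .
\]
If $R(w)\le(1/\lambda_1-\eta/4)L$, the first bound in \eqref{eq:p} is $o(1)$. Otherwise $\eps-L-(1-\lambda_2)R(w)\le-\eta L/4$, and the second bound is $o(1)$. Consequently,
\[
2\Pfmr-1-o(1)\le\Pr[g^1_W(Y_1)=g^2_W(Y_2)=1]\le\delta+\E_{P_W}\min\{p_1,p_2\}=\delta+o(1).
\]
This proves Theorem~\ref{thm:fmr}(b). \qed

\subsection{Proof of Theorem~\ref{thm:loc}(b)}\label{app:locallower}

Choose $a\in(\alpha,1)$, $b\in(0,\beta)$ and $\lambda>\lambda(a,b)$ with $\lambda(\kl-\eta)<1$. Draw $Y\sim\gamma$ in $\mathbb R^d$ and an independent uniform index $I$. With independent Gaussian vectors $Z_j$, put
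\[
X_I=aY+\sqrt{1-a^2}\,Z_I,\qquad X_j=bY+\sqrt{1-b^2}\,Z_j\quad(j\ne I).
\]
Normalize the $X_j$ and $Y$ to obtain the gallery and the probe. The instance is isolated with high probability.

Let $W$ consist of $I$, the public randomness and the message of record $I$. Let $P$ be the law of $(X_I,W)$. Averaging the privacy inequality over the replacement record gives $P(B)\le e^\eps(\gamma\otimes P_W)(B)+\delta$. As above, $P$ therefore dominates a measure of mass at least $1-\delta$ whose density $f_w$ satisfies $f_w\le e^\eps$ and $\int f_w\le1$.

Let $g_w(y)$ be the conditional probability, given $W=w$ and $Y=y$, that the list contains $I$ and has size at most $k$. Because the mechanism is local, the other messages are conditionally independent of $X_I$, and their conditional law does not involve $a$. Hence
\[
\Pret\le\delta+\E\ip{f_W}{\T_ag_W}+o(1).
\]
Now replace $a$ by $b$ in the experiment. Neither $P$ nor $g_w$ changes, but $I$ becomes independent of the gallery, the probe and the release. So $\E\ip{f_W}{\T_bg_W}\le k/n=e^{-L}$. Lemma~\ref{lem:two} and Jensen's inequality give
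\[
\E\ip{f_W}{\T_ag_W}\le2\big(e^{\lambda\eps-L}\big)^{1/C}=o(1),
\]
which completes the proof. \qed

\end{document}
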